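# Exact smoothing can be #P-hard for hidden Markov models with a computable filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For reversible signals, the duality that expresses the filtering distributions of a hidden Markov model as finite mixtures also yields the smoothing distributions. We show that without reversibility the two problems can have very different complexity. We add jumps, at an arbitrarily small rate, to a three-type Wright–Fisher diffusion under multinomial sampling. The filter remains a mixture of polynomially many Dirichlet densities, and filtering probabilities and the likelihood can be computed in polynomial time. However, the smoothing probability of a fixed half-plane is #P-hard to compute to a given number of digits. That of a fixed triangle is NP-hard to approximate within a factor $\exp(N^{1-\gamma})$, for $N$ observations and any $\gamma\in(0,1)$. These reductions use exponentially close observation times. If the diffusion is removed, #P-hardness also holds for spacings between 1 and 2. A second example has #P-hard smoothing although its filter has only seven components.

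## 1 Introduction

A hidden Markov model consists of an unobserved Markov process $X_t$, the *signal*, and of noisy observations $y_0,\dots,y_T$ of its values at discrete times. The law of the signal at time $i$ is called the *predictive*, *filtering* or *smoothing* distribution according to whether one conditions on $y_{0:i-1}$, on $y_{0:i}$ or on all of $y_{0:T}$. These laws and the likelihood are the main objects of inference.

For finite-state and linear Gaussian models, all four are obtained at comparable cost. Chaleyat-Maurel and Genon-Catalot (2006, 2009) studied the larger class of *computable* filters, which are finite mixtures whose size grows with the data. Papaspiliopoulos and Ruggiero (2014) traced this structure to a dual process. Kon Kam King, Papaspiliopoulos and Ruggiero (2020), henceforth KPR, showed that nearly the same conditions give the likelihood and the smoothing distributions.

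Later work has allowed more general discrete duals (Kon Kam King et al., 2023). It has also derived smoothers for measure-valued, coupled Wright–Fisher and Poisson–Dirichlet signals (Ascolani et al., 2023; Boetti and Ruggiero, 2024; Dalla Pria et al., 2025). The signals in these smoothing results are reversible.

Filtering only requires a dual for the time reversal of the signal. This raises the question whether a computable filter always comes with an efficient exact smoother, possibly of a different form.

The answer is negative unless P = NP. We perturb the three-type Wright–Fisher (WF) model used in the experiments of KPR, keeping its emission density and its Dirichlet mixtures. Filtering probabilities, the likelihood and even the smoothing moments stay computable in polynomial time. Smoothing probabilities become #P-hard to compute, and NP-hard to approximate in relative terms, when the spacing of the observations is part of the input and may be exponentially small. The model and the event do not depend on the input.

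Hardness of inference is classical when the model is part of the input (Cooper, 1990; Roth, 1996). The closest result known to us is that of Lerner and Parr (2001), who encode Subset Sum in the parameters of a conditional linear Gaussian network. We reduce from the same problem, but we have to encode it in the data of one model, and in a way that leaves the filter tractable. We are not aware of an earlier separation of this kind.

The construction borrows three known ingredients:

- The jumps are the moves of the three-bucket pouring puzzle (see Winkler, 2004).
- Transfer operators of piecewise affine maps with full branches preserve polynomials (see Gaspard, 1992).
- Dilations and translations encode large integers by short words, as in the hardness of Subset Sum in Baumslag–Solitar groups (Myasnikov et al., 2015).

Section 2 introduces the model and derives its filter. Section 3 states the lower bounds. Section 4 gives two further examples, which isolate the roles of reversibility and $h$-stability in the conditions of KPR. A discussion follows, and the proofs are in the Appendix.

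## 2 A non-reversible model with a computable filter

### 2.1 Setting and computational goals

Let $X$ be stationary with law $\pi$ and semigroup $P_t$. Its time reversal has semigroup $P_t^*$, the adjoint of $P_t$ in $L^2(\pi)$. Data are collected at times $0,\Delta,\dots,T\Delta$. We write $X_i$ for the signal at time $i\Delta$, and $f_i(x)$ for the likelihood of $y_i$ given $X_i=x$. With densities taken relative to $\pi$,

$$
p(x_i\mid y_{0:i})\propto \big(f_iP^*_\Delta f_{i-1}\cdots P^*_\Delta f_0\big)(x_i),\qquad
p(y_{i+1:T}\mid x_i)=\big(P_\Delta f_{i+1}\cdots P_\Delta f_T\big)(x_i), \tag{1}
$$

where each operator acts on everything to its right. The second expression is the *cost-to-go function*. The smoothing density is proportional to the product of the two.

The conditions of KPR concern a family of bounded densities $h(\cdot,\mathbf m,\theta)$, indexed by $\mathbf m\in\mathbb Z_+^K$ and a finite-dimensional parameter $\theta$. In brief, they are as follows.

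- *Reversibility*: $P_t=P_t^*$.
- *Duality*: $P_th(\cdot,\mathbf m,\theta)$ is the mean of $h(\cdot,M_t,\Theta_t)$, where $M_t$ is a pure-death process and $\Theta_t$ solves an ODE. The case $K=0$, with no death process, is allowed.
- *Conjugacy*: the family is closed under Bayesian updating.
- *$h$-stability*: the family is closed under products, up to constants.

In all complexity statements the model is fixed. The input consists of the $N$ individual observations, at least one at each time, a rational $\Delta>0$ written in binary, and an integer $q$ written in unary. To *compute* a quantity means to return it with error at most $2^{-q}$. Hardness refers to polynomial-time Turing reductions.

We use two standard facts about positive integers $a_1,\dots,a_m,b$ written in binary. Deciding whether $\sum_j\omega_ja_j=b$ for some $\omega\in\{0,1\}^m$ is NP-complete (Karp, 1972). Counting the $\omega$ with $\sum_j\omega_ja_j\ge b$ is #P-hard, being equivalent to counting knapsack solutions (see Dyer and Frieze, 1988).

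### 2.2 Wright–Fisher signals with jumps

Let $\mathcal X=\{x\in[0,1]^3:x_1+x_2+x_3=1\}$, and let $\pi$ be the uniform law on $\mathcal X$. The WF generator with unit mutation parameters,

$$
\mathcal A=\frac12\sum_i(1-3x_i)\partial_i+\frac12\sum_{i,j}x_i(\mathbf 1_{i=j}-x_j)\partial_i\partial_j,
$$

is reversible with respect to $\pi$.

For a pair of types $\{i,j\}$, let $\Phi_{ij}$ double the rarer type at the expense of the other. Thus if $x_i<x_j$, it replaces $(x_i,x_j)$ by $(2x_i,x_j-x_i)$. Ties are broken by any fixed rule. Given rational constants $\sigma\ge0$ and $\varepsilon>0$, the signal has generator

$$
\mathcal L\varphi=\sigma\mathcal A\varphi+2\varepsilon\sum_{i<j}(\varphi\circ\Phi_{ij}-\varphi). \tag{2}
$$

The observations are multinomial counts $y_i\in\mathbb Z_+^3$, so that $f_i(x)\propto x^{y_i}=\prod_jx_j^{y_{ij}}$. Setting $\sigma=1$ and $\varepsilon=0$ would give a WF model of KPR.

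For an ordered pair $i\ne j$, let $S_{ij}$ be the linear map that replaces $(x_i,x_j)$ by $(x_i/2,\,x_j+x_i/2)$. It maps $\mathcal X$ onto $\{x_i\le x_j\}$ with Jacobian $1/2$. The maps $S_{ij}$ and $S_{ji}$ are the two inverse branches of $\Phi_{ij}$, so a change of variables gives

$$
\mathcal L^*\varphi=\sigma\mathcal A\varphi+\varepsilon\sum_{i\ne j}(\varphi\circ S_{ij}-\varphi). \tag{3}
$$

Both operators are bounded perturbations of $\sigma\mathcal A$, so they generate mutually adjoint semigroups. In particular, $\pi$ is stationary. The time reversal is a WF diffusion with mutation pulses: at rate $\varepsilon$, half of the individuals of type $i$ become of type $j$.

### 2.3 Filtering, prediction and likelihood

For $\mathbf m\in\mathbb Z_+^3$, let

$$
h(x,\mathbf m)=\frac{(|\mathbf m|+2)!}{2\,m_1!\,m_2!\,m_3!}\,x^{\mathbf m}
$$

be the density of $\mathrm{Dir}(\mathbf 1+\mathbf m)$ relative to $\pi$. This family satisfies conjugacy and $h$-stability. Let $Q$ be the rate matrix of the chain on $\mathbb Z_+^3$ with transitions

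$$
\begin{aligned}
\mathbf m&\to\mathbf m-\mathbf e_j &&\text{at rate }\ \sigma m_j(|\mathbf m|+2)/2,\\
\mathbf m&\to\mathbf m+k(\mathbf e_i-\mathbf e_j) &&\text{at rate }\ \varepsilon\tbinom{m_i+k}{k}2^{-m_i-k},\qquad i\ne j,\ 1\le k\le m_j .
\end{aligned}
$$

This is the usual death process with changes of type added. It never increases $|\mathbf m|$.

**Theorem 1.** *Consider the signal (2) with multinomial observations.*

*(a) Every predictive and filtering density has the form $\sum_{|\mathbf m|\le N}w_{\mathbf m}h(x,\mathbf m)$, a mixture of at most $\binom{N+3}{3}$ Dirichlet densities. Prediction replaces the row vector $w$ by $we^{\Delta Q}$. An update with counts $y$ gives the index $\mathbf m+y$ a weight proportional to $w_{\mathbf m}\int x^yh(x,\mathbf m)\,\pi(dx)$.*

*(b) The likelihood, and the predictive and filtering probabilities of any fixed polygon with rational vertices, can be computed in polynomial time. So can the smoothing moments $\mathbb E[X_i^{\mathbf m}\mid y_{0:T}]$, with $\mathbf m$ given in unary.*

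*(c) Every predictive, filtering or smoothing probability of a set $B$ with $\pi(B)>0$ is at least $\pi(B)\exp\{-3N/(2\pi(B))\}$.*

By (c), the probabilities in (b) can also be computed with relative error $2^{-q}$ in polynomial time.

## 3 Lower bounds for smoothing

### 3.1 Loss of the mixture representation

A single future observation can take the smoother out of the Dirichlet mixtures.

**Proposition 2.** *Let $\sigma>0$, $\Delta<1/(2\sigma+4\varepsilon)$, $T=1$ and $y_1=\mathbf e_1$. Then the smoothing density of $X_0$ has no $C^2$ version on the interior of $\mathcal X$. In particular, it is not a finite mixture of Dirichlet densities, whatever their parameters.*

This does not exclude an efficient representation of another kind, for example by piecewise smooth components. The main result is independent of the representation.

### 3.2 Hardness of smoothing probabilities

Define

$$
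B=\{x\in\mathcal X:x_2>1/9\},\qquad B'=\{x\in\mathcal X:x_2>1/9,\ x_3>2/9\}.
$$

**Theorem 3.** *Fix rational $\sigma\ge0$ and $\varepsilon>0$, and consider the signal (2) with multinomial observations. The following hold even if the sample size is the same at all observation times.*

*(a) Computing $\mathbb P(X_0\in B\mid y_{0:T})$ is #P-hard.*

*(b) For every $\gamma\in(0,1)$, approximating $\mathbb P(X_0\in B'\mid y_{0:T})$ within a factor $\exp(N^{1-\gamma})$ is NP-hard.*

*(c) If $\sigma=0$, statement (a) remains true when $\Delta$ is restricted to $[1,2]$.*

*The instances used for (a) and (b) have $\Delta=2^{-\Lambda}$ for an integer $\Lambda\le N$.*

The exponent in (b) is sharp: by Theorem 1(c), the constant answer 1 is correct within a factor $e^{O(N)}$.

The idea of the proof is to run the signal backwards, so that it moves by the linear maps $S_{ij}$. Large samples force it to stay near a prescribed path among a few rational points. This determines every jump, except at $m$ places where two different pairs of jumps join the same two points.

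The data cannot distinguish the resulting $2^m$ histories. These histories do, however, act differently on the tiny displacement of the signal from the path. We arrange that the slope of the final displacement is essentially a subset sum, and the sets $B$ and $B'$ test this slope.

Reversing time exchanges the two expressions in (1), and turns smoothing at the first time into filtering at the last. Theorems 1 and 3 therefore give the following.

**Corollary 4.** *Let the signal be the WF diffusion with mutation pulses (3). Its cost-to-go functions are polynomials of degree at most $N$, and its likelihood can be computed in polynomial time. The statements of Theorem 3 hold for its filtering probabilities $\mathbb P(X_T\in B\mid y_{0:T})$ and $\mathbb P(X_T\in B'\mid y_{0:T})$.*

## 4 The sufficient conditions revisited

### 4.1 Reversibility

The dual in Section 2.3 is not a pure-death process. In the next example, the time reversal satisfies all the conditions of KPR other than reversibility. The price is that the emission density depends on only part of the state.

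Assign residues modulo 7 to the ordered pairs by

$$
\iota(12)=1,\quad \iota(32)=2,\quad \iota(13)=3,\quad \iota(23)=4,\quad \iota(21)=5,\quad \iota(31)=6 .
$$

Consider the process on $\mathcal X\times\mathbb Z/7\mathbb Z$ that jumps from $(x,\zeta)$ to $(S_{ij}x,\zeta+\iota(ij))$ at rate $\varepsilon$, for each $i\neq j$. The average of the six images of $\pi$ under the $S_{ij}$ is $\pi$, so the product of the uniform laws is stationary.

Let the signal $(X,Z)$ be the time reversal of this process. An observation equals $Z$ with probability $1/4$, and each other residue with probability $1/8$. Several observations may be taken at each time.

**Theorem 5.** *The time reversal of $(X,Z)$ satisfies duality, conjugacy and $h$-stability with $K=0$. Every filtering distribution of $(X,Z)$ is a mixture of the seven laws $\pi\otimes\delta_\zeta$, whose weights are given by a finite-state filter. Nevertheless, computing $\mathbb P(X_0\in B\mid y_{0:T})$ is #P-hard, with $\Delta$ part of the input as in Section 2.1.*

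### 4.2 $h$-stability

KPR leave open whether $h$-stability follows from their other conditions. It does not.

**Proposition 6.** *There are a model and a family $h$ that satisfy reversibility, duality and conjugacy, and for which some smoothing density is not a mixture of members of the family. This family is not $h$-stable.*

This failure is mild. Under the other three conditions, (1) still expresses the smoothing density as a finite linear combination of products of two duality functions.

## 5 Discussion

Filtering uses $P_t^*$, whereas the cost-to-go functions use $P_t$. Reversibility makes these operators equal. Without it, a complete finite description of one need not give an efficient algorithm for the other. This remains so for a two-dimensional signal with an identifiable emission density and arbitrarily rare irreversible jumps. An extension of KPR to non-reversible signals therefore needs an additional hypothesis, such as a dual in each direction of time.

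Our lower bounds concern worst-case data, and either high accuracy or small probabilities. They do not rule out Monte Carlo smoothing to a fixed additive accuracy. We do not know whether Theorem 3(a) holds when $\sigma>0$ and $\Delta$ is bounded below, or whether a scalar signal can give a similar separation.

## Appendix

### Proof of Theorem 1

(a) Differentiation and the binomial theorem give

$$
\mathcal Ah(\cdot,\mathbf m)=\frac{|\mathbf m|+2}{2}\sum_jm_j\big[h(\cdot,\mathbf m-\mathbf e_j)-h(\cdot,\mathbf m)\big],
$$

$$
h(S_{ij}x,\mathbf m)=\sum_{k=0}^{m_j}\binom{m_i+k}{k}2^{-m_i-k}\,h\big(x,\mathbf m+k(\mathbf e_i-\mathbf e_j)\big).
$$

Hence $\mathcal L^*h(\cdot,\mathbf m)$ is a linear combination of the functions $h(\cdot,\mathbf m')$, with coefficient $Q_{\mathbf m\mathbf m'}$ for $\mathbf m'\ne\mathbf m$. Integrating against $\pi$ shows that the coefficients sum to zero, so the remaining one is $Q_{\mathbf m\mathbf m}$.

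The finite set $\{|\mathbf m|\le N\}$ is closed for the chain, and therefore

$$
P_t^*h(\cdot,\mathbf m)=\sum_{\mathbf m'}(e^{tQ})_{\mathbf m\mathbf m'}\,h(\cdot,\mathbf m').
$$

Together with (1) and Dirichlet–multinomial conjugacy, this proves (a).

(c) Put $G=\mathbb E\prod_kX_k^{y_k}\le1$. Each coordinate satisfies $\int\log x_j\,d\pi=-3/2$ and $\log x_j\le0$. Jensen's inequality, conditionally on $X_i\in B$, gives

$$
\mathbb E\Big[\mathbf 1_B(X_i)\prod_kX_k^{y_k}\Big]\ge\pi(B)\exp\{-3N/(2\pi(B))\}.
$$

Dividing by $G$ proves (c) for smoothing. The same argument applies to any subset of the data. Taking $B=\mathcal X$ also shows that

$$
G\ge e^{-3N/2}. \tag{4}
$$

(b) The restriction of $Q$ to $\{|\mathbf m|\le N\}$ is a rational matrix of polynomial size. Its exponential can be computed in polynomial time by scaling and squaring.

Run the recursion in (a) without normalising. Every step multiplies by a substochastic matrix, so errors do not grow. The final weights sum to $G$, which is the likelihood up to multinomial coefficients. By (4), normalisation costs only $O(N)$ bits of accuracy.

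Monomials can be integrated exactly over a fixed rational polygon in polynomial time. Finally, a smoothing moment is the ratio of the values of $G$ with and without $\mathbf m$ added to $y_i$. ∎

### Proof of Proposition 2

Let $\varphi(x)=x_1$ and $g=P_\Delta\varphi$. The smoothing density is proportional to $x^{y_0}g(x)$. Since $|\mathcal L\varphi|\le\sigma+2\varepsilon$, Dynkin's formula gives $|g-\varphi|<1/2$ everywhere. Hence $g(\mathbf e_1)>g(\mathbf e_2)$.

The WF transition kernel is a countable mixture, with weights independent of $x$, of kernels that are polynomial in $x$ (Ethier and Griffiths, 1993). It therefore maps bounded measurable functions to continuous functions on $\mathcal X$. Conditioning on the first jump shows that $P_\Delta$ does so too. Thus $g$ and $P_\Delta\mathcal L\varphi$ are continuous, and almost everywhere

$$
2\varepsilon\sum_{i<j}g\circ\Phi_{ij}=P_\Delta\mathcal L\varphi+6\varepsilon g-\sigma\mathcal Ag .
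$$

Suppose that $g$ is $C^2$ in the interior. Then the right side is continuous there.

At a point $(u,u,1-2u)$ with $1/3<u<1/2$, the maps $\Phi_{13}$ and $\Phi_{23}$ are continuous. The function $g\circ\Phi_{12}$ has one-sided limits $g(2u,0,1-2u)$ and $g(0,2u,1-2u)$, which must then agree. Letting $u\to1/2$ gives $g(\mathbf e_1)=g(\mathbf e_2)$, a contradiction. ∎

### Proof of Theorem 3

Let $a_1,\dots,a_m,b$ have total binary length $\ell$. Then $m\le\ell$, and all these integers are at most $A=2^\ell$. We may assume that $\ell$ is large. Implicit constants may depend on $\sigma$, $\varepsilon$ and $\gamma$.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm on $\mathbb R^3$. For every vector $v$,

$$
\|v\|/3\le\|S_{ij}v\|\le\|v\|. \tag{5}
$$

**Step 1: five loops.** A *word* is a sequence of letters $ij$. It acts by applying the corresponding maps $S_{ij}$ from left to right. A *loop* is a word that fixes

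$$
p=(6,1,2)/9 .
$$

A loop acts linearly on the displacement $\delta=x-p$, whose coordinates sum to zero. The letters send $(\delta_2,\delta_3)$ to

$$
\begin{array}{lll}
12:\ \big(\tfrac{\delta_2-\delta_3}2,\ \delta_3\big), & 21:\ \big(\tfrac{\delta_2}2,\ \delta_3\big), & 23:\ \big(\tfrac{\delta_2}2,\ \delta_3+\tfrac{\delta_2}2\big),\\[4pt]
13:\ \big(\delta_2,\ \tfrac{\delta_3-\delta_2}2\big), & 31:\ \big(\delta_2,\ \tfrac{\delta_3}2\big), & 32:\ \big(\delta_2+\tfrac{\delta_3}2,\ \tfrac{\delta_3}2\big).
\end{array}
$$

Put $s=\delta_2+\delta_3$, and for $s\ne0$ define the *slope* $z=\delta_2/s$. The formulae above give the following table, in which 342 stands for the point $(3,4,2)/9$.

| Loop | Letters | Points visited after 612 | New $s$ | New $z$ |
|---|---|---|---|---|
| $U$ | 12, 23, 21, 31 | 342, 324, 414, 612 | $s/4$ | $z-\frac12$ |
| $V$ | 32, 13, 21, 31 | 621, 324, 414, 612 | $s/4$ | $z+1$ |
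| $C$ | 32, 23 | 621, 612 | $s$ | $(z+1)/4$ |
| $E$ | 12, 31, 21, 13, 21, 31 | 342, 441, 621, 324, 414, 612 | $s/16$ | $4z-2$ |
| $R$ | 12, 31, 23, 23, 31 | 342, 441, 423, 414, 612 | $s(6z-1)/16$ | $\frac{4z-2}{6z-1}$ |

The word $UUV$ multiplies $\delta$ by $1/64$. On the slope, $EVV$ is multiplication by 4, $UUC$ is division by 4, and $V$ and $UU$ are the translations by $+1$ and $-1$.

To add an integer with $r+1$ digits in base 4, divide by $4^r$ and then alternately add a signed digit and multiply by 4. Conjugating by a power of 4 extends this to dyadic rationals. So translation of $z$ by a dyadic rational with $O(\ell)$ bits takes $O(\ell)$ loops. All these operations preserve the sign of $s$.

**Step 2: subset sums as slopes.**

**Lemma 7.** *One can construct in polynomial time a sequence of $O(\ell^2)$ loops with $m$ blank positions, with the following properties. For $\omega\in\{0,1\}^m$, let $W_\omega$ be the word obtained by filling the $j$th blank with $U$ if $\omega_j=0$ and with $V$ if $\omega_j=1$.*

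*(i) $W_\omega$ begins with $\ell$ copies of $UUV$, which contain no blank.*

*(ii) If $s\ne0$ and $|z|\le4^\ell$, then $W_\omega$ preserves the sign of $s$, and the final slope is within $1/4$ of $\sum_j\omega_ja_j-b+\frac12$.*

*Proof.* Let $L$ be the least integer with

$$
\eta:=\tfrac32\,4^{-L}\le(300m^3A^5)^{-1},
$$

so that $L=O(\ell)$. Multiplying the slope by $4^L$, applying the $j$th blank, adding $1/2$ and dividing by $4^L$ realises the map

$$
z\mapsto z+\omega_j\eta. \tag{6}
$$

We next use $R$ to multiply small slopes by a prescribed factor. Set $a_{m+1}=3/2$ and $\lambda_j=a_j/a_{j+1}\in[1/A,A]$. The function $R(z)=(4z-2)/(6z-1)$ has derivative $8/(6z-1)^2$, which equals $\lambda_j$ at

$$
t_j^*=\big(1+\sqrt{8/\lambda_j}\big)/6 .
$$

Within distance $1/(12A)$ of $t_j^*$ we have $6z-1\ge\frac12\sqrt{8/\lambda_j}$. On this interval the loop $R$ preserves the sign of $s$, and $|R'|\le4A$ and $|R''|\le34A^2$.

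Compute dyadic rationals $t_j$ and $u_j$, with $O(\ell)$ bits, within $\eta^2$ of $t_j^*$ and $R(t_j^*)$ respectively. The map $F_j(z)=R(z+t_j)-u_j$ takes $O(\ell)$ loops. By Taylor's theorem,

$$
|F_j(z)-\lambda_jz|\le17A^2z^2+(4A+1)\eta^2\qquad\text{if }\ |z|+\eta^2\le\frac1{12A}. \tag{7}
$$

The word is built as follows.

1. Apply $\ell$ copies of $UUV$.
2. Divide the slope by $4^{2L+\ell}$. The result $z_0$ satisfies $|z_0|\le\eta^2$.
3. For $j=1,\dots,m$, apply (6) and then $F_j$, obtaining $z_j=F_j(z_{j-1}+\omega_j\eta)$.
4. Multiply by $4^L=a_{m+1}/\eta$, and add $\frac12-b$.

Let $e_j=\big|a_{j+1}z_j-\eta\sum_{k\le j}\omega_ka_k\big|$, so that $e_0\le A\eta^2$. If $e_{j-1}\le\eta$, then $|z_{j-1}+\omega_j\eta|\le2mA\eta$. In that case (7) applies and gives

$$
e_j\le e_{j-1}+70m^2A^5\eta^2 .
$$

By induction, $e_j\le71m^3A^5\eta^2<\eta/4$ for all $j\le m$. The case $j=m$ proves (ii). ∎

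**Step 3: the data.** Cut $W_\omega$ into *stages*. The first two letters of each blank form one stage, with admissible words $(12,23)$ and $(32,13)$. Every other letter forms a stage of its own, and is the only admissible word for that stage.

Let $T$ be the number of stages and $J=T+m$ the number of letters. Then $12\ell\le T=O(\ell^2)$ and $J+1\le2T$.

Let $p_k$ be the image of $p$ after $k$ stages. It does not depend on $\omega$, and $9p_k$ has positive integer coordinates. We need the following separation property.

> (∗) If a word $W$ is no longer than the admissible words of stage $k$, and $\|Wp_{k-1}-p_k\|<1/18$, then $W$ is admissible.

To see this, note that $W$ has at most two letters, so both points have coordinates in $\frac1{36}\mathbb Z$. Their coordinate sums agree, so the inequality forces $Wp_{k-1}=p_k$.

For a one-letter stage, it suffices to observe that a point with positive coordinates and its six images are all distinct. For a two-letter stage, the preimages of 324 in $\mathcal X$ under single letters are 144, 621 and 342. None of these is 612, and only the last two are one-letter images of 612. This proves (∗).

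Fix an integer $c\ge2$, and set

$$
\Lambda=T^c,\qquad \Delta=2^{-\Lambda},\qquad n=9\cdot10^5\,T\Lambda,\qquad \rho=1/200 .
$$

Let $r_0=p+\rho(-2,1,1)$. For $k\le12\ell$, let $r_k$ be the image of $r_0$ after $k$ stages. For $k>12\ell$, let $r_k=p_k$. By (5), $\|r_k-p_k\|\le4\rho$ for all $k$.

Choose $\hat r_k\in\mathcal X\cap n^{-1}\mathbb Z^3$ with $\|\hat r_k-r_k\|\le3/n$, taking $\hat r_k=p_k$ for $k>12\ell$. The data are

$$
y_{T-k}=n\hat r_k,\qquad k=0,\dots,T .
$$

They can be constructed in polynomial time, and $N=n(T+1)\ge\Lambda$.

**Step 4: the posterior.** Put $Y_k=X_{T-k}$. We realise this sequence by sampling the process (3), started from $\pi$, at multiples of $\Delta$. Its letters arrive according to six independent Poisson processes of rate $\varepsilon$, which are independent of $Y_0$.

**Lemma 8.** *For large $\ell$ there are disjoint events $\mathcal E_\omega$, $\omega\in\{0,1\}^m$, such that, uniformly in $\omega$,*

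$$
\mathbb P(\mathcal E_\omega\mid y_{0:T})=2^{-m}\big(1+O(4^{-\ell})\big),\qquad
\mathbb P\Big(\bigcup_\omega\mathcal E_\omega\,\Big|\,y_{0:T}\Big)\ge1-2^{-\Lambda/2}.
$$

*On $\mathcal E_\omega$, we have $X_0\in B$ if and only if $\sum_j\omega_ja_j\ge b$, and $X_0\in B'$ if and only if $\sum_j\omega_ja_j=b$.*

*Proof.* Up to a constant, the likelihood of a trajectory is

$$
H=\prod_{k=0}^Tw_k(Y_k),\qquad w_k(x)=\exp\{-n\,\mathrm{KL}(\hat r_k\,\|\,x)\}\le1 .
$$

Pinsker's inequality gives $w_k(x)\le\exp\{-n\|x-\hat r_k\|^2/2\}$. On the region where all coordinates are at least $1/20$, the function $\log w_k$ is $20n$-Lipschitz. There the bound $\mathrm{KL}\le\chi^2$ also gives $w_k(x)\ge\exp\{-20n\|x-\hat r_k\|^2\}$.

*The diffusion is negligible.* Let $\Gamma_t$ be the displacement of the reversed process up to time $t$, minus the sum of its jumps. Each coordinate of $\Gamma$ is a continuous semimartingale. Its drift is at most $\sigma$ in absolute value, and its quadratic variation grows at rate at most $\sigma/4$.

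Call the trajectory *quiet* if $\sup_{t\le T\Delta}\|\Gamma_t\|\le\Delta^{1/3}$. If $\sigma=0$, it is always quiet. Otherwise the exponential martingale inequality gives, for large $\ell$,

$$
\mathbb P(\text{not quiet})\le6\exp\{-\Delta^{-1/3}/(18\sigma T)\}\le\Delta^{J+1}. \tag{8}
$$

Consider a quiet trajectory over a period that contains at most $J$ jumps. By (5), its final state is within

$$
\xi:=2(J+1)\Delta^{1/3}
$$

of the image of its initial state under the word formed by these jumps. Since $\Lambda\ge T^2$, we have $\xi=o(64^{-J})$.

*The events.* Let $\mathcal E_\omega$ be the event that:

- the trajectory is quiet;
- $\|Y_0-r_0\|\le\rho$;
- for each $k$, the jumps in the $k$th interval spell the $k$th stage of $W_\omega$.

The last requirement has prior probability

$$
\alpha=e^{-6\varepsilon T\Delta}(\varepsilon\Delta)^J2^{-m},
$$

which is the same for all $\omega$.

*Their weights.* Let $Y_k^\circ$ be the image of $Y_0$ after $k$ stages of $W_\omega$. For $k\le12\ell$ it does not depend on $\omega$. Define

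$$
H^\circ=\prod_{k\le12\ell}w_k(Y_k^\circ),\qquad I=\mathbb E\big[H^\circ;\ \|Y_0-r_0\|\le\rho\big].
$$

If $\|Y_0-r_0\|\le1/n$, then $\|Y_k^\circ-\hat r_k\|\le4/n$ for $k\le12\ell$. In that case $H^\circ\ge e^{-320(T+1)/n}\ge e^{-1}$. It follows that $1/I=O(n^2)$.

On $\mathcal E_\omega$, all the points $Y_k$ and $Y_k^\circ$ are within $5\rho+\xi$ of $p_k$, so their coordinates exceed $1/20$. For $k>12\ell$, Lemma 7(i) and (5) give $\|Y_k-p_k\|\le64^{-\ell}+\xi$, and we have $w_k(p_k)=1$. Since $n$ and $T$ are polynomial in $\ell$,

$$
|\log H-\log H^\circ|\le20n(T+1)(64^{-\ell}+\xi)=O(4^{-\ell})\qquad\text{on }\mathcal E_\omega .
$$

Using (8) and the independence of $Y_0$ and the jumps, we obtain

$$
\mathbb E[H;\mathcal E_\omega]=\big(1+O(4^{-\ell})\big)\big(\alpha I+O(\Delta^{J+1})\big). \tag{9}
$$

*All other trajectories.* Suppose that a trajectory is quiet, has at most $J$ jumps, and satisfies $\|Y_k-r_k\|\le\rho$ for every $k$. The word $W$ formed in the $k$th interval then satisfies

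$$
\|Wp_{k-1}-p_k\|\le10\rho+\xi<1/18 .
$$

By (∗), no interval has fewer jumps than its stage has letters. There are at most $J$ jumps in total, so each interval has exactly that number, and its word is admissible. The trajectory therefore lies in some $\mathcal E_\omega$.

The probability of more than $J$ jumps is at most $(6\varepsilon T\Delta)^{J+1}$. If $\|Y_k-r_k\|>\rho$ for some $k$, then $H\le e^{-n\rho^2/8}\le\Delta^{J+1}$. Together with (8), this gives

$$
\mathbb E\Big[H;\Big(\bigcup_\omega\mathcal E_\omega\Big)^c\Big]\le\beta:=(6\varepsilon T\Delta)^{J+1}+2\Delta^{J+1}. \tag{10}
$$

Now

$$
\frac{\beta}{\alpha I}\le\Delta\,n^2\,2^{O(T\log T)}=o(2^{-\Lambda/2}),
$$

so (9) and (10) yield both probability estimates.

*The final position.* On $\mathcal E_\omega$, the initial displacement $\delta=Y_0-p$ has $\delta_2,\delta_3>0$ and $\|\delta\|\ge3\rho$. In particular $s>0$ and $0<z<1$.

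Apply Lemma 7(ii) to the final displacement $\delta'=Y_T^\circ-p$. We have $\delta_2'=s'z'$ and $\delta_3'=s'(1-z')$, where $s'>0$ and $z'$ is within $1/4$ of $\sum_j\omega_ja_j-b+\frac12$. Thus $\delta_2'>0$ exactly when the subset sum is at least $b$, and $\delta_3'>0$ exactly when it is at most $b$.

Moreover, $|z'|$ and $|1-z'|$ are at least $1/4$, and $\|\delta'\|=s'(1+|z'|+|1-z'|)$. By (5),

$$
\min(|\delta_2'|,|\delta_3'|)\ge\|\delta'\|/10\ge3^{1-J}\rho/10>\xi .
$$

Since $\|X_0-Y_T^\circ\|\le\xi$, the last two coordinates of $X_0-p$ have the same signs as $\delta_2'$ and $\delta_3'$. ∎

**Step 5: conclusion.**

(a) Take $c=2$. By Lemma 8,

$$
2^m\,\mathbb P(X_0\in B\mid y_{0:T})=\#\Big\{\omega:\sum_j\omega_ja_j\ge b\Big\}+O(2^{-\ell}).
$$

An approximation of the probability with error $2^{-m-2}$ therefore determines the count.

(b) Take $c\ge2$ with $(c+2)(1-\gamma)<c$. Since $N=O(T^{c+2})$, we have $N^{1-\gamma}=o(\Lambda)$.

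By Lemma 8, $\mathbb P(X_0\in B'\mid y_{0:T})$ is at least $2^{-m-1}$ if some subset sums to $b$, and at most $2^{-\Lambda/2}$ otherwise. For large $\ell$, the ratio of these bounds exceeds $\exp(2N^{1-\gamma})$. The approximation therefore decides Subset Sum.

(c) Let $\sigma=0$. Keep the counts from (a), and let the spacing be a variable $t$. Put

$$
G(t)=\mathbb E\prod_kX_k^{y_k},\qquad F(t)=e^{6\varepsilon Tt}\,\mathbb E\Big[\mathbf 1_B(X_0)\prod_kX_k^{y_k}\Big].
$$

The smoothing probability at spacing $t$ is $e^{-6\varepsilon Tt}F(t)/G(t)$, and $G$ can be computed by Theorem 1. So an oracle for spacings in $[1,2]$ lets us compute $F$ on that interval.

Given the total number of jumps, their letters and their allocation to the intervals have a law that does not depend on $t$. Hence

$$
F(t)=\sum_{k\ge0}c_kt^k,\qquad 0\le c_k\le\frac{(6\varepsilon T)^k}{k!}.
$$

Let $d=\lceil1100\,\varepsilon T\rceil+4N$. On $[0,2]$, the terms with $k>d$ sum to at most $32^{-d}$.

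Compute $F$ with error $32^{-d}$ at the nodes $1+k/d$, $0\le k\le d$, and interpolate by a polynomial of degree $d$. At any point of $[0,1]$, the absolute values of the Lagrange polynomials sum to at most

$$
\sum_{k=0}^d\frac{(2d)^d}{k!\,(d-k)!}\le(4e)^d\le11^d .
$$

We therefore obtain $F(2^{-\Lambda})$ with error at most $3(11/32)^d\le2^{-4N}$. By (4), this gives the smoothing probability at spacing $2^{-\Lambda}$ with error $2^{-N}$, which suffices for the reduction in (a). ∎

### Proof of Theorem 5

In reversed time, the second coordinate is an autonomous chain that jumps to each other residue at rate $\varepsilon$. Take $h((x,\zeta),\theta)=\theta_\zeta$, where $\theta$ ranges over the positive vectors in $\mathbb R^7$ with mean one.

The reversed semigroup acts on $\theta$ through a linear ODE. Updates and products act coordinatewise, up to normalisation. This proves the three conditions, and (1) gives the form of the filter.

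For hardness, take the words $W_\omega$ of Lemma 7, which have $J$ letters, and work in reversed time with one interval per letter. Let $\mathcal Z_k$ be the set of residues reached from 0 after $k$ letters, as $\omega$ varies. We have

$$
\iota(12)+\iota(23)=\iota(32)+\iota(13),
$$

so $\mathcal Z_k$ is a singleton except after the first letter of a blank, where it has two elements. Consecutive sets are disjoint.

Put $\Lambda=J^2$, $\Delta=2^{-\Lambda}$ and $n=(J+1)\Lambda$. At reversed time $k$, let the data consist of $n$ copies of each element of $\mathcal Z_k$. Up to a constant, the likelihood is 1 if the residue lies in $\mathcal Z_k$ for every $k$, and at most $2^{-n}=\Delta^{J+1}$ otherwise.

A trajectory of likelihood 1 with at most $J$ jumps has exactly one jump in each interval. Its increments identify the letters, so it spells some $W_\omega$. For each $\omega$, this event has prior probability $e^{-6\varepsilon J\Delta}(\varepsilon\Delta)^J/7$. All other trajectories have total weight at most $(6\varepsilon J\Delta)^{J+1}+\Delta^{J+1}$. The posterior law of the word is thus within $O(4^{-\ell})$, in total variation, of the uniform law on the $W_\omega$.

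The starting point $Y_0\in\mathcal X$ of the reversed process is uniform and independent of the letters and the data. Its displacement from $p$ has $s>0$ with probability $8/9$. It has $|z|>4^\ell$ only if $|s|<4^{-\ell}$, which has probability $O(4^{-\ell})$.

Let $\kappa$ be the fraction of $\omega$ with $\sum_j\omega_ja_j\ge b$. Lemma 7(ii) gives

$$
\mathbb P(X_0\in B\mid y_{0:T})=\tfrac89\,\kappa+\tfrac19(1-\kappa)+O(4^{-\ell}).
$$

For large $\ell$, an approximation with error $2^{-m-3}$ determines the count $2^m\kappa$. ∎

### Proof of Proposition 6

Take the state space $[-1,1]\cup\{-2,2\}$. From $x\in[-1,1]$, the signal jumps to $\pm2$ at rate $(1\pm x)/2$. From $\pm2$, it jumps at rate 1 to a point of $[-1,1]$ with density $(1\pm x)/2$. It is reversible with respect to $\pi=\frac14(dx+\delta_{-2}+\delta_2)$.

Label the three pieces of the state space $-$, $0$ and $+$. An observation is the correct label with probability $1/2$, and each other label with probability $1/4$.

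Let $\mathcal V$ be the four-dimensional space of functions that are affine on $[-1,1]$. It is invariant under the generator and under multiplication by the likelihoods. The positive densities in $\mathcal V$ therefore satisfy duality, with $K=0$, and conjugacy.

Let $f$ be the likelihood of the label $+$. Let $v(t)$ be the slope of $P_tf$ on $[-1,1]$, and let $u(t)=\frac12[P_tf(2)-P_tf(-2)]$. Then

$$
u'=v/3-u,\qquad v'=u-v,\qquad u(0)>0,\qquad v(0)=0,
$$

so $v(t)>0$ for all $t>0$.

Given the data $(+,0,+)$, the smoothing density at the middle time is proportional on $[-1,1]$ to $(P_\Delta f)^2$. This is a polynomial of degree exactly two. Hence neither the smoothing density nor $(P_\Delta f)^2$ lies in $\mathcal V$, which proves both assertions. ∎
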